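\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Time Encoding of Finite-Rate-of-Innovation Signals with Lost Firings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrate-and-fire time encoding machine (IF-TEM) represents a signal by firing instants, and its decoders rely on knowing which firings are consecutive. Since there is no clock, a lost firing leaves no empty slot behind. In this paper, we ask how many firings must survive when the receiver knows neither where firings were lost nor how many. We consider periodic finite-rate-of-innovation (FRI) signals, an IF-TEM with known parameters, and the kernel of Naaman, Mulleti, and Eldar, which passes $K$ harmonics and removes the zero frequency. We show that, outside a discrete set of mean firing rates, any $6K+2$ exact firing instants within one period determine every filtered signal whose amplitude is below the bias. This number is independent of the firing rate, and at high rates it cannot be lowered to $4K+2$. For almost every signal and integrator state, $2K+2$ instants suffice at any given rate. Streams of $L$ positive pulses are covered with $K=L$. If the zero frequency is kept, distinct inputs of the same bandwidth can share a fixed fraction of their firings. Finally, for most large rates, we give a decoder that needs $O(K\log\nu)$ bits per instant, where $\nu$ is the mean number of firings per period.
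\end{abstract}

\section{Introduction}

Time encoding replaces clocked amplitude samples by a sequence of events \cite{lazar}. An integrate-and-fire time encoding machine (IF-TEM) accumulates its biased input, and it fires and resets whenever the accumulated value reaches a threshold. Two consecutive firings therefore reveal the integral of the input between them. Reconstruction methods start from these integrals.

Much attention has been given to time encoding of finite-rate-of-innovation (FRI) signals \cite{vetterli,tur}, such as streams of $L$ pulses of known shape. Alexandru and Dragotti \cite{alexandru} recover separated pulses one at a time. Rudresh et al.\ \cite{rudresh} filter a periodic stream to a trigonometric polynomial and solve a linear system for its Fourier coefficients. Naaman, Mulleti, and Eldar \cite{naaman} prove that $2K+2$ consecutive firings within a period make this system uniquely solvable, where $K$ is the degree of the polynomial. They also introduce a kernel that removes the zero frequency, in order to improve the conditioning of the system. Later work gives further FRI guarantees \cite{kamath}, allows more general filters \cite{florescu}, and treats shift-invariant spaces \cite{kvich}.

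These guarantees use consecutive firings. The same is true of the analyses of timing errors in \cite{gontier,kamath}. For multi-threshold sampling, Qiu and Xie \cite{qiu} observe that missed or mislabeled events are not small perturbations, and their error bounds assume that reported events are correctly matched to true ones.

A firing can be lost, for example, while the time-stamping circuit is busy or when events collide on a shared link. The integral of the biased input between two received firings is then an unknown multiple of a known quantum. For input bound $c$ and bias $b$, the usual bounds on firing intervals distinguish a gap of $p$ intervals from one of $p+1$ intervals only if $p<(b-c)/(2c)$. They do not resolve long runs of losses.

We therefore ask how many firings must survive for the signal to remain determined. Equivalently, how many firings can two different inputs have in common? One might expect the answer to grow with the firing rate, because dense trains have many opportunities to coincide. It does grow linearly for trigonometric polynomials of unknown mean. We show that the zero-free kernel of \cite{naaman} changes this behavior.

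Our contribution has three parts. Let $\nu$ be the mean number of firings per period. Throughout, the IF-TEM parameters are known, the filtered signal stays below the bias in amplitude, and the surviving firings lie within one period.

First, we give recovery guarantees for exact instants. If $\nu$ avoids a discrete set, any $6K+2$ survivors determine every filtered signal. For any given $\nu$, any $2K+2$ survivors suffice for almost every signal and integrator state. This is the count that \cite{naaman} requires when nothing is lost. For every $\nu\ge2$ and every signal, $O(K(K+\log\nu)^2)$ survivors suffice.

Second, we give lower bounds. At high rates, $2K+2$ is optimal for almost every signal, and at least $4K+3$ survivors are needed to cover all signals. We do not close the gap between $4K+3$ and $6K+2$. We also exhibit exceptional rates.

Third, we treat timing errors. For fixed $K$ and most large $\nu$, an integer program recovers the exact number of firings lost in each gap from $6K+2$ instants, each given to $O(K\log\nu)$ bits. This order of precision is necessary for recovering the signal in the worst case. To our knowledge, these are the first IF-TEM guarantees that allow arbitrarily many losses at unknown positions.

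The closest earlier results concern modulo sampling, since a survivor reveals a primitive of the input only modulo a constant. Prasanna et al.\ \cite{prasanna} prove identifiability for generic measurement matrices, and Zhang et al.\ \cite{zhang} characterize it for trigonometric polynomials on a full uniform grid. In those problems, as in unlabeled sensing \cite{unnikrishnan}, the measurements are fixed independently of the signal. Here the sampling points depend on the signal, an arbitrary subset of them is retained, and the designer chooses only the number $\nu$.

Several tools are borrowed. Identifiability through generic choices in analytic families goes back at least to Sontag \cite{sontag}, and our treatment of timing errors is in the spirit of the quantitative Sard theorem \cite{yomdin}. The bound valid at every rate applies the determinant method of Bombieri and Pila \cite{bombieri}. See \cite{binyamini} for general polylogarithmic bounds of that kind.

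Section~\ref{sec:model} describes the model and states the problem. Section~\ref{sec:exact} gives the guarantees and lower bounds for exact instants. Spurious firings and timing errors are treated in Section~\ref{sec:noise}, and nonperiodic signals in Section~\ref{sec:nonperiodic}. Section~\ref{sec:conclusions} concludes, and the longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:model}

We measure time in units of the signal period. Let $\T_K$, $K\ge1$, be the space of real $1$-periodic trigonometric polynomials of degree at most $K$, with the supremum norm $\|\cdot\|$. It has dimension $2K+1$, and a nonzero element has at most $2K$ zeros per period, counted with multiplicity. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $K$.

\subsection{Time Encoding Machine}

An IF-TEM has a bias $b$, an integrator constant $\kappa$, and a threshold $\delta$, all positive. For an input with $\|y\|<b$, define the \emph{phase}
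\begin{equation}
F(t)=\alpha+\frac{1}{\kappa\delta}\int_0^t\big(b+y(s)\big)\,ds .
\end{equation}
The fractional part of $\alpha$ is the integrator state at time zero, in units of $\delta$. The phase is strictly increasing, and the machine fires at $t$ exactly when $F(t)\in\Z$. We call this integer the \emph{index} of the firing.

\subsection{Problem Formulation}

Consider the FRI signal
\begin{equation}
x(t)=\sum_{p\in\Z}\sum_{\ell=1}^L a_\ell\,h(t-\tau_\ell-p),
\label{eq:fri}
\end{equation}
with nonzero real amplitudes, distinct delays in $[0,1)$, and a known real pulse $h$ such that $\hat h(2\pi k)\ne0$ for $1\le k\le K$. Following \cite[Sec.~IV]{naaman}, we filter $x$ by a kernel $g$ with
\begin{equation}
\hat g(2\pi k)=
\begin{cases}
1,&1\le|k|\le K,\\
0,&k=0\ \text{or}\ |k|>K.
\end{cases}
\label{eq:kernel}
\end{equation}
The IF-TEM input $y=x*g$ lies in $\T_K$ and has mean zero. With $\nu=b/(\kappa\delta)$, its phase is
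\begin{equation}
F(t)=\nu t+Y(t),\qquad Y\in\T_K,\qquad y=\frac b\nu\,Y'.
\end{equation}
Thus the mean firing rate $\nu$ is known and does not depend on the signal.

We call $Y$ \emph{admissible} if it lies in the open convex set
\[
\mathcal A_\nu=\{Y\in\T_K:\|Y'\|<\nu\}.
\]
This is the condition $\|y\|<b$. For admissible $Y$,
\begin{equation}
0<F'(t)<2\nu,\qquad F(t+1)=F(t)+\nu .
\label{eq:slope}
\end{equation}

By \emph{$M$ survivors} we mean any $M$ firing instants
\[
t_1<t_2<\dots<t_M<t_1+1 .
\]
The receiver is given these instants, but neither their indices $m_n=F(t_n)$ nor the state $\alpha$. Losses occur after the encoder, so the integrator still resets at a lost firing.

The survivors \emph{determine} $y$ if every $\tilde Y\in\mathcal A_\nu$ that fires at all of them differs from $Y$ by a constant. That constant must be an integer, so the lost firings are then determined as well. Our goal is to find values of $M$ for which every choice of $M$ survivors determines $y$.

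\section{Perfect Recovery from Surviving Firings}
\label{sec:exact}

We first describe the possible ambiguities by integer equations. We then show that these equations can be solved only at isolated rates.

\subsection{Integer Representation of Ambiguities}

\begin{lemma}
\label{lem:amb}
Suppose that $M\ge2K+1$ survivors of an admissible $Y$ do not determine $y$. After adding an integer to $Y$, there are $P\in\T_K$ with $\|P'\|<2\nu$ and $\mathbf m,\mathbf r\in\Z^M$ such that
\begin{equation}
\nu t_n+Y(t_n)=m_n,\qquad P(t_n)=r_n,\qquad 1\le n\le M,
\label{eq:system}
\end{equation}
and
\begin{equation}
m_1=r_1=0,\qquad \mathbf r\ne\mathbf 0,\qquad 0\le m_n<\nu,\qquad |r_n|<\nu .
\label{eq:labels}
\end{equation}
\end{lemma}

\begin{proof}
Let an admissible $\tilde Y$ fire at the survivors with indices $\tilde m_n$, where $\tilde Y-Y$ is not constant. Add integers to $Y$ and $\tilde Y$ so that $m_1=\tilde m_1=0$. By \eqref{eq:slope}, all indices lie in $[0,\nu)$. Set $P=\tilde Y-Y$ and $r_n=\tilde m_n-m_n$. If $\mathbf r=\mathbf0$, then $P$ has $2K+1$ zeros in a period and vanishes, a contradiction.
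\end{proof}

Replacing $Y(t)$ by $Y(t+s)+\nu s$, $P(t)$ by $P(t+s)$, and $t_n$ by $t_n-s$ preserves both \eqref{eq:system} and admissibility. We may therefore place the time origin where we wish.

The invertibility theorem of \cite{naaman} comes from counting the intersections of a line with a trigonometric polynomial. We need a version in which the slope of the line is itself a trigonometric polynomial.

\begin{lemma}
\label{lem:mixed}
Let $M=6K+2$ and $0<\sigma<1$. Suppose that $t_1,\dots,t_M$ satisfy
\begin{equation}
|t_n|\le\frac{1-\sigma}{2},\qquad t_{n+1}-t_n\ge\sigma .
\label{eq:sep}
\end{equation}
Then, for all $A\in\T_K$ and $R\in\T_{2K}$,
\[
\|A\|\lesssim\sigma^{-24K-4}\max_n\big|t_nA(t_n)+R(t_n)\big| .
\]
In particular, if $tA(t)+R(t)$ has $6K+2$ distinct zeros in $(-\frac12,\frac12)$, then $A=0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mixed}.
\end{proof}

Zero counts for related mixed families appear in the theory of limit cycles, for example in \cite{liang}. We do not claim the last assertion of the lemma as new.

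We also use a standard result of real geometry. Call a set \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an}$. This includes every set described by a finite formula built from polynomial equations and inequalities, sines and cosines restricted to bounded intervals, logical connectives, and quantifiers over real variables. Definable choice, the monotonicity theorem, and $C^1$ cell decomposition give the following \cite{dries,driesmiller}.

\begin{fact}
\label{fact:omin}
Let $Z\subset\R^{d_1}\times\R\times\R^{d_2}$ be definable. There is a constant $C$ such that, for every $\mathbf p\in\R^{d_1}$, the set
\[
\{\nu:(\mathbf p,\nu,\zeta)\in Z\text{ for some }\zeta\}
\]
is a union of at most $C$ points and open intervals. On each of these intervals there is a $C^1$ map $\zeta(\nu)$, with monotone coordinates, such that $(\mathbf p,\nu,\zeta(\nu))\in Z$.
\end{fact}

\subsection{Recovery Guarantees}

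When the indices are known, $2K+1$ firings determine $Y$ by interpolation. For a typical signal, one more firing replaces all the indices.

\begin{theorem}
\label{thm:generic}
Fix $K\ge1$ and $\nu>0$. For Lebesgue-almost every $Y\in\mathcal A_\nu$, every set of $2K+2$ survivors determines $y$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Our main result allows no exceptional signals.

\begin{theorem}
\label{thm:main}
For every $K\ge1$ there is a set $\mathcal E_K\subset(0,\infty)$, with finitely many points in each bounded interval, for which the following holds. If $\nu\notin\mathcal E_K$, then for every $Y\in\mathcal A_\nu$, every set of $6K+2$ survivors determines $y$.
\end{theorem}

\begin{proof}
Let $M=6K+2$. Fix $\mathbf m,\mathbf r\in\Z^M$ with $\mathbf r$ not constant. Let $E(\mathbf m,\mathbf r)$ be the set of $\nu>0$ for which \eqref{eq:system} has a solution with $Y,P\in\T_K$ and $-\frac12<t_1<\dots<t_M<\frac12$. We claim that this set is finite.

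Otherwise, Fact~\ref{fact:omin} gives an interval of rates on which a solution $(t_1,\dots,t_M,Y,P)$ is a $C^1$ function of $\nu$. Let a dot denote the derivative in $\nu$, and a prime the derivative in $t$. Differentiating \eqref{eq:system} gives
\begin{equation}
t_n+\dot Y(t_n)+F'(t_n)\,\dot t_n=0,\qquad
\dot P(t_n)+P'(t_n)\,\dot t_n=0 .
\label{eq:diff}
\end{equation}
Multiply the first equation by $P'(t_n)$, multiply the second by $F'(t_n)$, and subtract. The velocities $\dot t_n$ cancel, leaving
\begin{equation}
t_nP'(t_n)+R(t_n)=0,\qquad R=\dot YP'-F'\dot P .
\label{eq:key}
\end{equation}
Since $F'=\nu+Y'\in\T_K$, we have $R\in\T_{2K}$. Lemma~\ref{lem:mixed} gives $P'=0$. This is impossible because $\mathbf r$ is not constant, and the claim follows.

Let $\mathcal E_K$ be the set of rates at which some $6K+2$ survivors of an admissible $Y$ fail to determine $y$. Apply Lemma~\ref{lem:amb} and center the survivors at the origin. Every point of $\mathcal E_K\cap(0,N]$ then lies in some $E(\mathbf m,\mathbf r)$ with $|m_n|,|r_n|<N$. There are finitely many such pairs, so $\mathcal E_K\cap(0,N]$ is finite.
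\end{proof}

\subsection{Recovery of the FRI Parameters}

The filtered signal provides the sums $\sum_\ell a_\ell e^{-j2\pi k\tau_\ell}$ for $1\le|k|\le K$. For positive amplitudes, Carath\'eodory's theorem states that these sums determine all amplitudes and delays when $K=L$ \cite[Sec.~4.1]{grenander}. Pisarenko's method computes them \cite{pisarenko}. For amplitudes of either sign, the annihilating filter applies when $K=2L$, as in \cite{naaman}.

\begin{corollary}
\label{cor:fri}
Consider the signals \eqref{eq:fri} with positive amplitudes and $\|y\|<b$, and use the kernel \eqref{eq:kernel} with $K=L$. Within this class, the amplitudes and delays are determined by
\begin{enumerate}
\item any $2L+2$ survivors, for each $\nu>0$ and almost every choice of amplitudes, delays, and state $\alpha$;
\item any $6L+2$ survivors, for every signal and state, if $\nu\notin\mathcal E_L$.
\end{enumerate}
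For amplitudes of either sign, with $K=2L$ and $\nu\notin\mathcal E_{2L}$, the second statement holds with $12L+2$ survivors.
\end{corollary}

\begin{proof}
Only the first statement needs an argument. It is enough to show that the map $(\mathbf a,\boldsymbol\tau,\alpha)\mapsto Y$, between spaces of dimension $2L+1$, has an invertible differential. The null set in Theorem~\ref{thm:generic} then has a null preimage.

Take a vector $(\dot{\mathbf a},\dot{\boldsymbol\tau},\dot\alpha)$ in the kernel of the differential. Since $Y(0)=\alpha$, we have $\dot\alpha=0$. The functional
\[
U\mapsto\sum_\ell\big(\dot a_\ell U(\tau_\ell)+a_\ell\dot\tau_\ell U'(\tau_\ell)\big)
\]
annihilates the harmonics $1\le|k|\le L$, so on $\T_L$ it is a multiple of the mean. It also annihilates $\prod_\ell\sin^2\pi(t-\tau_\ell)$, whose mean is positive. Hence it vanishes on $\T_L$. The values and derivatives of $U\in\T_L$ at $L$ distinct points can be prescribed freely, so $\dot{\mathbf a}=\dot{\boldsymbol\tau}=\mathbf0$.
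\end{proof}

\subsection{IF-TEM Parameter Selection}

Fix $b$ and $\kappa$. Any compact range of positive thresholds contains only finitely many values of $\delta$ excluded by Theorem~\ref{thm:main}. A threshold drawn from a continuous distribution therefore works, with probability one, for all signals and all loss patterns at once. Even at an excluded threshold, the number of survivors needed grows at most polylogarithmically with the rate.

\begin{theorem}
\label{thm:every}
There is an absolute constant $C$ such that, for all $K\ge1$, $\nu\ge2$, and $Y\in\mathcal A_\nu$, every set of more than $CK(K+\log\nu)^2$ survivors determines $y$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:every}.
\end{proof}

The next result shows that Theorem~\ref{thm:generic} is sharp at high rates, that the count in Theorem~\ref{thm:main} is within a factor $3/2$ of the best possible, and that some rates must be excluded.

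\begin{theorem}
\label{thm:lower}
Let $K\ge1$.
\begin{enumerate}
\item Let $0<\theta<1$, and let $\nu$ be sufficiently large in terms of $K$ and $\theta$. Every $Y\in\T_K$ with $\|Y'\|\le\theta\nu$ has $2K+1$ survivors that do not determine $y$.
\item For every sufficiently large $\nu$, some admissible $Y$ has $4K+2$ survivors that do not determine $y$.
\item If $\nu=12Kp$ for an integer $p\ge2$, then $Y=0$ has $8K$ survivors that do not determine $y$. These rates therefore belong to $\mathcal E_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Role of the Zero Frequency}

Suppose instead that the input may be any $y\in\T_K$ with $\|y\|<b$, including those with nonzero mean. Given $\|y\|\le c<b$, choose an integer $p>(b+c)/(b-c)$ and set
\[
\tilde y=y+\frac{b+y}{p}.
\]
Then $\tilde y\in\T_K$, $\tilde y\ne y$, and $\|\tilde y\|<b$. For a suitable integrator state, its phase is $\tilde F=(1+1/p)F$. It therefore fires at every $p$-th firing of $y$, whatever the threshold.

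Thus every input shares a fixed fraction of its firings with another input, and at high rates the conclusions of Theorems~\ref{thm:generic}--\ref{thm:every} all fail for this larger class. The obstruction concerns the recovery of the Fourier coefficients. The input $\tilde y$ need not itself come from a stream of $L$ pulses.

\section{Noise Robustness}
\label{sec:noise}

We next consider records that are corrupted as well as incomplete. We return to the kernel \eqref{eq:kernel}.

\subsection{Spurious Firings}

\begin{corollary}
Let $\nu\notin\mathcal E_K$. Suppose that a record within one period consists of at least $6K+2+S$ exact firings of an admissible $Y$ and at most $S$ other instants. Then $y$ is the only admissible input that, for some integrator state, fires at $6K+2+S$ of the recorded instants.
\end{corollary}

\begin{proof}
Any such input fires at $6K+2$ of the genuine instants, so Theorem~\ref{thm:main} applies.
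\end{proof}

\subsection{Timing Errors}

Suppose now that $M=6K+2$ survivors are reported as $s_1,\dots,s_M$, with $|s_n-t_n|\le\eta$ for a known $\eta>0$. Once the instants are given, the phase equations are linear in both $Y$ and the indices. This leads to Algorithm~\ref{alg:decode}.

\begin{algorithm}[h]
\caption{Reconstruction from surviving firings.}
\label{alg:decode}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Instants $s_1,\dots,s_M$ with $M=6K+2$, and the numbers $b,\nu,\eta$.
\State Place the time origin at $s_1$.
\State Find integers $\hat m_n\in[0,\nu)$ with $\hat m_1=0$, and $\hat Y\in\T_K$ whose constant, sine, and cosine coefficients lie in $[-4\nu,4\nu]$, such that
\[
\big|\nu s_n+\hat Y(s_n)-\hat m_n\big|\le3\nu\eta,\qquad 1\le n\le M .
\]
\Statex \textbf{Output:} The loss counts $\hat m_{n+1}-\hat m_n-1$ and the estimate $\hat y=(b/\nu)\hat Y'$.
\end{algorithmic}
\end{algorithm}

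\begin{theorem}
\label{thm:jitter}
For every $K\ge1$ there are constants $C_K,\gamma_K>0$ with the following property. For each integer $N\ge2$, there is a set $\mathcal B_N\subset[N,2N]$ of measure at most $C_K$ such that, if
\[
\nu\in[N,2N]\setminus\mathcal B_N,\qquad 0<\eta\le\gamma_KN^{-60K-12},
\]
then for every $Y\in\mathcal A_\nu$, every $6K+2$ survivors, and all timing errors bounded by $\eta$, the program in Algorithm~\ref{alg:decode} is feasible. Every solution gives the exact loss counts and satisfies
\[
\|\hat y-y\|\le C_K\,b\,N^{2K}\eta .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:jitter}.
\end{proof}

The excluded rates occupy a fraction at most $C_K/N$ of $[N,2N]$. Step~2 is a mixed-integer linear program with $6K+1$ integer variables. Its tolerance leaves room to round the data to $O(\log(1/\eta))$ bits. For fixed $K$, Lenstra's algorithm \cite{lenstra} then solves it in time polynomial in $\log(1/\eta)$.

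The exponent $60K+12$ is not optimized and is not meant as a design value. Its linear growth in $K$, however, is necessary. Compare $Y=0$ with
\[
\tilde Y(t)=\frac{\nu}{4\pi K}\sin^{2K}(\pi t).
\]
Here $\tilde F'\ge\nu/2$, and $|\tilde F(n/\nu)-n|\lesssim\nu^{1-2K}$ for $0\le n\le6K+1$. The firings with these indices therefore differ by $\lesssim\nu^{-2K}$ between the two trains. The inputs differ by a nonzero function that does not depend on $\nu$. Thus, as $\nu\to\infty$, accurate recovery from arbitrary survivors requires at least about $2K\log_2\nu$ bits of timing precision, even when the indices are known.

\section{Nonperiodic FRI Signals}
\label{sec:nonperiodic}

Consider a single stream $\sum_\ell a_\ell h(t-\tau_\ell)$, with delays in $[0,1)$ and a compactly supported pulse. Repeating the sum-of-sincs kernel over finitely many periods makes the filtered signal agree on $[0,1)$ with the periodic signal $y$ \cite{tur,naaman}. Our guarantees use only firings within one period, and they do not require the integrator state to be known. They therefore apply to survivors in $[0,1)$ in this setting as well.

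\section{Conclusions}
\label{sec:conclusions}

Removing the zero frequency makes the mean firing rate of an IF-TEM independent of its input. We showed that this allows the firing indices to be recovered from the instants alone. Outside a discrete set of rates, any $6K+2$ exact firings within a period determine every admissible input and all its lost firings. For almost every input and state, $2K+2$ suffice. At most large rates, recovery also tolerates timing errors that are polynomially small in the rate.

Two quantities remain undetermined. One is the least number of survivors that covers all signals at large nonexceptional rates, which lies between $4K+3$ and $6K+2$. The other is the best exponent in Theorem~\ref{thm:jitter}.

\appendices

\section{Proof of Lemma~\ref{lem:mixed}}
\label{app:mixed}

Put $\xi=\tan\pi t$. For $U\in\T_q$, the function $(1+\xi^2)^qU(t)$ is a real polynomial in $\xi$ of degree at most $2q$. Hence
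\[
f(\xi):=\pi(1+\xi^2)^{2K}\big(tA(t)+R(t)\big)=w(\xi)\arctan\xi+v(\xi),
\]
where $v$ and $w=(1+\xi^2)^{2K}A$ are real polynomials of degree at most $4K$. Moreover, $(1+\xi^2)^K$ divides $w$.

\emph{Step 1: Removing the arctangent.} Expand $w=\sum_{i=K}^{4K}w_i(\xi-j)^i$. On the real line, $\arctan\xi$ differs from $\operatorname{Im}\log(\xi-j)$ by a constant. The derivative of order $i+1$ of $u^i\log u$ is $i!/u$. It follows that
\[
f^{(4K+1)}(\xi)=\operatorname{Im}\sum_{i=K}^{4K}\frac{(-1)^i\,i!\,(4K-i)!\,w_i}{(\xi-j)^{4K+1-i}}
=\frac{\rho(\xi)}{(1+\xi^2)^{3K+1}}
\]
for a real polynomial $\rho$. The principal part of this rational function at $\xi=j$ determines $w$. The linear map $A\mapsto\rho$ is therefore injective, and since $\T_K$ is finite-dimensional,
\begin{equation}
\|A\|\lesssim\max_{[-1,1]}|\rho| .
\label{eq:inj}
\end{equation}

For $\xi>1$, the function $\arctan\xi$ is a convergent power series in $1/\xi$. Thus $f$ is a polynomial of degree at most $4K$ plus a series in negative powers of $\xi$. Consequently $f^{(4K+1)}(\xi)=O(\xi^{-4K-2})$ as $\xi\to\infty$, and
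\[
\deg\rho\le(6K+2)-(4K+2)=2K .
\]

\emph{Step 2: Interpolation.} Let $\mu=\max_n|t_nA(t_n)+R(t_n)|$. By \eqref{eq:sep}, the points $\xi_n=\tan\pi t_n$ lie in $J=[-1/\sigma,1/\sigma]$ and are at least $\sigma$ apart. Also $|f(\xi_n)|\lesssim\sigma^{-4K}\mu$.

Let $Q$ be the polynomial of degree at most $6K+1$ that agrees with $f$ at these points. Each Lagrange basis polynomial is a product of $6K+1$ linear factors. On $J$, each factor and its derivative are bounded by $2\sigma^{-2}$. Hence $Q$ and all its derivatives are $\lesssim\sigma^{-16K-2}\mu$ on $J$. It follows that
\[
G=(1+\xi^2)^{3K+1}Q^{(4K+1)}
\]
and all its derivatives are $\lesssim\sigma^{-22K-4}\mu$ on $J$.

\emph{Step 3: Counting zeros.} The function $f-Q$ has $6K+2$ distinct zeros in $J$. Applying Rolle's theorem $4K+1$ times shows that $\rho-G$ has $2K+1$ distinct zeros there. Thus, for each $0\le i\le2K$, the derivatives $\rho^{(i)}$ and $G^{(i)}$ agree at some point of $J$. This gives
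\[
\max_J|\rho^{(i)}|\lesssim\sigma^{-22K-4}\mu+\sigma^{-1}\max_J|\rho^{(i+1)}| .
\]
Since $\rho^{(2K+1)}=0$, descending from $i=2K$ to $i=0$ yields $\max_J|\rho|\lesssim\sigma^{-24K-4}\mu$. Together with \eqref{eq:inj}, this proves the estimate.

The last assertion follows because any $M$ distinct points of $(-\frac12,\frac12)$, in increasing order, satisfy \eqref{eq:sep} for some $\sigma>0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}

Let $M=2K+2$. Fix integers $m_1<\dots<m_M<m_1+\nu$ and a nonconstant $\mathbf r\in\Z^M$. By \eqref{eq:slope} and the implicit function theorem, the instants $t_n(Y)=F^{-1}(m_n)$ lie within one period and are real-analytic functions on $\mathcal A_\nu$.

Let $\mathbf W(Y)$ be the $M\times(2K+1)$ matrix that evaluates a fixed basis of $\T_K$ at these instants. Any $2K+1$ of its rows are independent. A polynomial $P\in\T_K$ with $P(t_n)=r_n$ exists exactly when
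\[
\Delta(Y)=\det[\,\mathbf W(Y)\ \ \mathbf r\,]=0 .
\]
We show that $\Delta$ is not identically zero. Since it is analytic and $\mathcal A_\nu$ is connected, its zero set is then null. Lemma~\ref{lem:amb} and a countable union over $(\mathbf m,\mathbf r)$ give the theorem.

Suppose that $\Delta\equiv0$. Then $P$ exists for every $Y$, and it depends analytically on $Y$ by Cramer's rule. Fix $Y$, and let a dot denote the derivative in a direction $U\in\T_K$. We obtain $\dot t_n=-U(t_n)/F'(t_n)$, and hence
\[
\dot P(t_n)=\lambda_nU(t_n),\qquad \lambda_n=\frac{P'(t_n)}{F'(t_n)} .
\]

Let $\mathbf z$ span the left null space of $\mathbf W(Y)$. All its entries are nonzero, because any $2K+1$ rows are independent. Since $\dot P\in\T_K$,
\[
\sum_n z_n\lambda_nU(t_n)=\sum_n z_n\dot P(t_n)=0\qquad\text{for all }U\in\T_K .
\]
Thus $(z_n\lambda_n)_n$ is a multiple of $\mathbf z$, and all $\lambda_n$ equal one number $\lambda$.

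The polynomial $P'-\lambda F'\in\T_K$ has $2K+2$ zeros in a period, so it vanishes. Its mean is $-\lambda\nu$, which forces $\lambda=0$. Hence $P'=0$, contradicting the choice of $\mathbf r$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:every}}
\label{app:every}

Suppose that $M\ge2K+1$ survivors do not determine $y$. Take $P$ from Lemma~\ref{lem:amb}, and place the origin at $t_1$. Then $Y(0)=P(0)=0$, so $\|Y\|\le\nu$ and $\|P\|\le2\nu$. Every $U\in\T_K$ satisfies $|U(z)|\le\|U\|e^{2\pi K|\operatorname{Im}z|}$. Hence, on the complex disk $|z|\le2$,
\[
|F(z)|,\ |P(z)|\le B:=3\nu e^{4\pi K}.
\]

Let $d\ge2$ be an integer and put $D=d^2$. List the functions $F^pP^q$, $0\le p,q<d$, as $\phi_1,\dots,\phi_D$. For any $D$ survivors $u_1,\dots,u_D\in[0,1)$, consider the entire function
\[
\psi(z)=\det[\phi_i(zu_n)]_{i,n=1}^D .
\]
By \eqref{eq:system}, $\psi(1)$ is an integer. Expand each row in its Taylor series. Terms in which two rows use the same power vanish, so $\psi$ has a zero of order at least $D(D-1)/2$ at the origin. The maximum principle on $|z|\le2$ gives
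\[
|\psi(1)|\le2^{-D(D-1)/2}D^DB^{2dD}.
\]
For $d=\lceil C_0\log B\rceil$, with a sufficiently large absolute constant $C_0$, this is less than one. Thus $\psi(1)=0$.

It follows that the $D\times M$ matrix $[\phi_i(t_n)]$ has rank less than $D$. The same holds trivially if $M<D$. There is therefore a nonzero polynomial $\Phi$, of degree less than $d$ in each variable, such that $H(t)=\Phi(F(t),P(t))$ vanishes at all the survivors.

The function $H$ is not identically zero. Otherwise, \eqref{eq:slope} would give $\Phi(F(t)+p\nu,P(t))=0$ for all $p\in\Z$. Then $\Phi(\cdot,P(t))$ would vanish identically for every $t$. Since $P$ takes infinitely many values, this would force $\Phi=0$.

Finally, $H(t)=\sum_{|k|\le q}p_k(t)e^{j2\pi kt}$, where $q=2Kd$ and each $p_k$ is a polynomial of degree less than $d$. By the P\'olya--Szeg\H{o} bound \cite[Part~III, Problem~206.2]{polya}, a nonzero function of this form has at most $d(2q+1)-1+2q$ zeros in an interval of length one. Hence $M\le9Kd^2$. Since $d=O(K+\log\nu)$ with an absolute constant, the theorem follows. \hfill$\square$

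\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Part 1.} Consecutive firings are at most $1/((1-\theta)\nu)$ apart. For $1\le n\le2K+1$, choose a firing $t_n$ within this distance of $n/(2K+1)$. For large $\nu$, these firings lie within one period and are at least $1/(4K+2)$ apart modulo one. The polynomial $P\in\T_K$ with values $1,0,\dots,0$ at them therefore satisfies $\|P'\|\lesssim1$. For large $\nu$, the polynomial $Y+P$ is admissible. It fires at every $t_n$, and $P$ is not constant.

\emph{Part 2.} Let $U\in\T_K$ be odd, let $V\in\T_K$ be even, and let $0<u_1<\dots<u_{2K+1}<\frac12$. These data have $K+(K+1)+(2K+1)=4K+2$ parameters. Define
\[
\Psi(\mathbf u,U,V)=\big(u_n+U(u_n),\,V(u_n)\big)_{n=1}^{2K+1}\in\R^{4K+2}.
\]
Consider a point with $U=0$ and $V=V_0=\cos(2\pi Kt)/(4\pi K)$. A vector in the kernel of the differential satisfies
\[
\dot u_n=-\dot U(u_n),\qquad(\dot V-V_0'\dot U)(u_n)=0 .
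\]
The polynomial $\dot V-V_0'\dot U\in\T_{2K}$ is even. It vanishes at the $4K+2$ points $\pm u_n$, so it is zero. If $\dot U$ were nonzero, it would have positive degree, and $V_0'\dot U$ would have degree greater than $K$. Hence $\dot U=0$, and then $\dot V=0$ and $\dot{\mathbf u}=\mathbf0$.

Thus $\Psi$ is a local diffeomorphism at this point. Since $\|V_0'\|=\frac12$, we can choose a neighborhood on which $\|U'\|<1$, $\|U'+V'\|<1$, and $V$ is not constant. Its image contains a ball, so it contains a point of $\nu^{-1}\Z^{4K+2}$ for every sufficiently large $\nu$.

Take a preimage of that point, and set $Y=\nu U$ and $\tilde Y=\nu(U+V)$. Both are admissible, and their difference is not constant. The odd function $\nu t+Y(t)$ and the even function $\nu V(t)$ are integers at each $u_n$, and hence at each $-u_n$. Both inputs therefore fire at these $4K+2$ points.

\emph{Part 3.} Let $Y=0$ and $\tilde Y=2\cos(2\pi Kt)$. The latter is admissible because $4\pi K<24K\le\nu$. At $t=n/(12K)$, the number $\nu t$ is an integer. The value $\tilde Y(t)=2\cos(\pi n/6)$ is an integer when
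\[
n\equiv0,2,3,4,6,8,9,10\pmod{12}.
\]
This gives $8K\ge6K+2$ common firings in $[0,1)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:jitter}}
\label{app:jitter}

Set $M=6K+2$, $\sigma=1/(4N^2)$, and $\varepsilon=N^{-60K-11}$.

\emph{Step 1: Rates with an approximate ambiguity.} Fix $\mathbf m,\mathbf r\in\Z^M$ with
\begin{equation}
m_1=r_1=0,\qquad\mathbf r\ne\mathbf0,\qquad|m_n|,|r_n|<2N .
\label{eq:pairs}
\end{equation}
Let $E_\varepsilon(\mathbf m,\mathbf r)$ be the set of $\nu\in[N,2N]$ for which there are instants satisfying \eqref{eq:sep}, polynomials $Y\in\mathcal A_\nu$ and $P\in\T_K$, and numbers $e_n$ such that
\begin{equation}
\nu t_n+Y(t_n)=m_n,\qquad P(t_n)=r_n+e_n,\qquad|e_n|\le\varepsilon .
\label{eq:approx}
\end{equation}

Regard $(\mathbf m,\mathbf r,N,\sigma,\varepsilon)$ as real parameters. These conditions then describe a single definable set that depends only on $K$. By Fact~\ref{fact:omin}, $E_\varepsilon(\mathbf m,\mathbf r)$ is a union of $\lesssim1$ points and open intervals. On each interval, we can choose a solution that is $C^1$ in $\nu$, with every $e_n$ monotone.

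Differentiate \eqref{eq:approx} and eliminate $\dot t_n$, as in \eqref{eq:diff} and \eqref{eq:key}. With the same $R\in\T_{2K}$, we obtain
\[
t_nP'(t_n)+R(t_n)=-F'(t_n)\,\dot e_n .
\]
Two of the values $P(t_n)$ differ by at least $1-2\varepsilon$, at points less than one apart. Hence $\|P'\|\ge\frac12$. Also $0<F'<4N$. Lemma~\ref{lem:mixed} therefore gives
\[
1\lesssim\sigma^{-24K-4}N\sum_n|\dot e_n|\lesssim N^{48K+9}\sum_n|\dot e_n| .
\]
By monotonicity, the integral of $|\dot e_n|$ over the interval is at most $2\varepsilon$. Integrating in $\nu$ and summing over the intervals shows that $E_\varepsilon(\mathbf m,\mathbf r)$ has measure $\lesssim N^{48K+9}\varepsilon$.

There are $\lesssim N^{2(M-1)}=N^{12K+2}$ pairs satisfying \eqref{eq:pairs}. Let $\mathcal B_N$ be the union of their sets $E_\varepsilon(\mathbf m,\mathbf r)$, together with the rates in $[N,2N]$ that lie within $1/N$ of an integer. Its measure is
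\[
\lesssim N^{60K+11}\varepsilon+2\lesssim1 .
\]

\emph{Step 2: Separation of the survivors.} Let $\nu\in[N,2N]\setminus\mathcal B_N$. Take $M$ survivors of an admissible $Y$, with indices normalized by $m_1=0$. By \eqref{eq:slope}, $t_{n+1}-t_n\ge1/(4N)$. The number
\[
F(t_1+1)-F(t_M)=\nu-m_M
\]
is positive, so it is at least $1/N$ by the choice of $\mathcal B_N$. Hence $t_1+1-t_M\ge\sigma$. After centering, the survivors satisfy \eqref{eq:sep}.

\emph{Step 3: Recovery of the indices.} Use the time origin of Algorithm~\ref{alg:decode}, and take $\gamma_K\le1$. Then $|Y(t_1)|=\nu|t_1|\le\nu$, so $\|Y\|\le2\nu$. The coefficients of $Y$ therefore lie in $[-4\nu,4\nu]$. Moreover,
\[
|\nu s_n+Y(s_n)-m_n|=|F(s_n)-F(t_n)|\le2\nu\eta .
\]
Thus $(\mathbf m,Y)$ is feasible.

Let $(\hat{\mathbf m},\hat Y)$ be any feasible pair, and set $P=\hat Y-Y$ and $\mathbf r=\hat{\mathbf m}-\mathbf m$. Then $|P(s_n)-r_n|\le5\nu\eta$. The coefficient bounds give $\|P'\|\lesssim N$, so
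\begin{equation}
|P(t_n)-r_n|\lesssim N\eta .
\label{eq:resid}
\end{equation}
If $\gamma_K$ is small enough, the left side is at most $\varepsilon$. If $\mathbf r$ were nonzero, centering the survivors and using Step~2 would place $\nu$ in $E_\varepsilon(\mathbf m,\mathbf r)\subset\mathcal B_N$. Hence $\hat{\mathbf m}=\mathbf m$.

\emph{Step 4: Reconstruction error.} The points $t_1,\dots,t_{2K+1}$ are at least $1/(4N)$ apart modulo one, because $t_{2K+2}$ lies between $t_{2K+1}$ and $t_1+1$. Their trigonometric Lagrange polynomials
\[
\prod_{\substack{1\le i\le2K+1\\ i\ne n}}\frac{\sin\pi(t-t_i)}{\sin\pi(t_n-t_i)}
\]
are therefore $\lesssim N^{2K}$ in norm. By \eqref{eq:resid} with $\mathbf r=\mathbf0$, we have $\|P\|\lesssim N^{2K+1}\eta$. Bernstein's inequality now gives
\[
\|\hat y-y\|=\frac b\nu\|P'\|\lesssim bN^{2K}\eta .
\]
This completes the proof. \hfill$\square$

\end{document}
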